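\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\pr}{\mathbb{P}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1.}}

\title{Comparing time trends under arbitrary autocorrelation: an exact Student-type inequality for stationary Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can one certify that two noisy curves differ when nothing is known about the autocorrelation of the noise? For stationary Gaussian errors, we show that one can, with critical values computed from white noise. Divide the current value of a centred stationary Gaussian sequence by the root of an exponentially weighted average of its past squares. We prove that white noise maximizes the tail of this ratio over all autocorrelation functions. With an infinite past and discount factor $\rho\ge0.8$, this holds at all thresholds $c\ge\sqrt3/\rho$, and $\sqrt3$ is sharp as $\rho\to1$. With $L\ge13$ past values and $\rho^L\le0.1$, it holds above a larger explicit threshold. The inequality yields prediction intervals and a multiscale test for comparing trends which controls the familywise error rate in finite samples. Under short or long memory, the test detects isolated local differences at the sharp boundary for a known spectrum.
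\end{abstract}

\noindent\textbf{Key words:} self-normalization; least favourable distribution; multiscale test; serial dependence; long memory.

\noindent\textbf{JEL classifications:} C12; C14; C22.

\section{Introduction}

When the epidemic curves of two countries drift apart for a few weeks, there are two possible explanations. Do the underlying trends differ? Or is the noise persistent enough to produce such an excursion by itself? Khismatullina and Vogt (2020a) developed a multiscale test which identifies the pairs of countries whose trends differ and the periods in which they do. They exclude the second explanation by assuming errors that are independent over time and across countries. They call independence over time debatable, and defend it on the ground that a changing mean can be mistaken for autocorrelation. The confusion also runs the other way. The aim of this paper is to find out what can be inferred if the autocorrelation is left completely unrestricted.

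Our main result is an inequality. Let $(\xi_t)$ be a centred stationary Gaussian sequence, for example the weekly sums of the difference between two series with the same trend. For $\rho\in(0,1)$ and $L\in\mathbb N\cup\{\infty\}$, put
\begin{equation}\label{eq:V}
V=\frac1A\sum_{\ell=1}^L\rho^\ell\xi_{-\ell}^2,\qquad A=\sum_{\ell=1}^L\rho^\ell .
\end{equation}
Let $G_{\rho,L}(c)$ be the value of $\pr(|\xi_0|>c\sqrt V)$ when the $\xi_t$ are i.i.d.\ standard normal. We prove that
\begin{equation}\label{eq:main}
\pr\big(|\xi_0|>c\sqrt V\big)\le G_{\rho,L}(c)\quad\text{for every autocorrelation function}
\end{equation}
in two cases. The first is $L=\infty$, $\rho\ge0.8$ and $c\ge\sqrt3/\rho$. For $\rho\ge0.9$, it covers all significance levels up to $5\%$. The second is $L\ge13$, $\rho^L\le0.1$ and $c\ge c_0(\rho,L)$, where the explicit threshold $c_0$ tends to $\sqrt{12}$ as $A\to\infty$. In words:
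\begin{quote}
\textit{Above these thresholds, white noise is exactly least favourable among all centred stationary Gaussian sequences.}
\end{quote}
There is no mixing condition, no extra constant and no remainder term. The estimator $V$ need not be close to the variance of $\xi_0$. Dependence makes $V$ less reliable, but it also ties $V$ to $\xi_0$, and with exponential weights the second effect compensates for the first.

From \eqref{eq:main} we obtain a multiscale test whose familywise error rate (FWER) is at most $\alpha$ in finite samples, for stationary Gaussian errors with any serial and cross-sectional dependence. Under short or long memory, this protection costs nothing to first order against isolated local differences.

The closest earlier result concerns heteroskedasticity. Bakirov and Sz\'ekely (2006), see also Sz\'ekely (2006), showed that the $t$-test is conservative for independent normal observations with arbitrary variances once the self-normalized sum exceeds $\sqrt3$. Ibragimov and M\"uller (2010) built a method of robust inference on this. Inequality \eqref{eq:main} is a counterpart for arbitrary autocorrelation, and in continuous time we link the two problems by an identity in distribution. We are not aware of an earlier inequality of this kind. Self-normalized procedures for time series (Kiefer et al., 2000; Shao, 2010) rest on functional central limit theorems. Multiscale methods for dependent data (Dette et al., 2020; Khismatullina and Vogt, 2020b) use weak dependence and an estimated long-run variance. Coverage bounds for conformal prediction in time series (Barber and Pananjady, 2025; Zhai et al., 2026) contain error terms governed by the dependence. For regression coefficients, Preinerstorfer and P\"otscher (2016) show that the usual robust tests break down in size or power over rich classes of Gaussian errors. Our problem differs from theirs because a local hypothesis leaves neighbouring observations available as a reference. Finally, Enikeeva et al.\ (2020) found the sharp boundary for detecting a bump of known length in short-memory Gaussian noise with known covariance, and asked whether this knowledge matters.

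Section \ref{sec:model} introduces the model, Section \ref{sec:test} develops the test and Section \ref{sec:pred} treats prediction intervals. Formal statements and the main proofs are in the Appendix. The remaining details are in the Supplementary Material.

\section{Model setting}\label{sec:model}

For countries $1\le i\le n$ and days $1\le t\le T$, we observe
\[ X_{it}=\lambda_i\Big(\frac tT\Big)+\varepsilon_{it}, \]
where the functions $\lambda_i$ are arbitrary. For count data, $X_{it}$ should be thought of as a variance-stabilized series, such as the square root of a large count. Let $\mathcal S$ be the set of pairs $(i,j)$ to be compared. We use two conditions.
\begin{itemize}
\item[(C1)] For each $(i,j)\in\mathcal S$, the sequence $(\varepsilon_{it}-\varepsilon_{jt})_t$ is centred, stationary and Gaussian.
\item[(C2)] For the pair under study, this sequence has autocovariances $\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm is\omega}f(\omega)\,d\omega$, where $f(\omega)=|\omega|^{-2d}g(\omega)$ with fixed $d\in[0,1/2)$ and a fixed continuous function $g>0$ on $[-\pi,\pi]$.
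\end{itemize}
Error control needs (C1) only. It allows for long memory, seasonal cycles, roots arbitrarily close to unity, common factors and country-specific variances, all of which may change with $T$. Condition (C2) is used only to study power.

Unlike the model of Khismatullina and Vogt (2020a), ours is Gaussian, so neither contains the other. Stationarity alone would not be enough: a bump repeated with period $T$ and given a random phase and sign is itself a centred stationary process.

\section{The multiscale test}\label{sec:test}

\subsection{Construction of the test statistics}

Fix an integer $L\ge13$ and $\rho$ with $\rho^L\le0.1$. Each index $k\in\{1,\dots,K\}$ specifies a filter $w=(w_1,\dots,w_m)$ and an end point $\tau$ with $(L+1)m\le\tau\le T$. For a pair $(i,j)$, we apply the filter to $L+1$ adjacent windows of the series $Y_t=X_{it}-X_{jt}$:
\[ \xi_{-\ell}=\sum_{u=1}^m w_u\,Y_{\tau-(\ell+1)m+u},\qquad 0\le\ell\le L. \]
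The test statistic is $\hat\psi_{ijk}=\xi_0/\sqrt V$, with $V$ from \eqref{eq:V} and $0/0=0$. It uses the data in the rescaled interval $\mathcal I_k=((\tau-(L+1)m)/T,\tau/T]$ and tests
\[ H_0^{(ijk)}:\ \lambda_i=\lambda_j\text{ on }\mathcal I_k . \]
Constant filters give window sums. Other filters adapt to the shape of the difference and to the memory of the noise.

\subsection{Construction of the test}

The white noise tail is a one-dimensional integral,
\begin{equation}\label{eq:G}
G_{\rho,L}(c)=\frac2\pi\int_0^{\pi/2}\prod_{\ell=1}^L\Big(1+\frac{c^2\rho^\ell}{A\sin^2\phi}\Big)^{-1/2}d\phi .
\end{equation}
Let $c_0=c_0(\rho,L)$ be the positive solution of
\begin{equation}\label{eq:c0}
\sum_{\ell=1}^L\frac{c_0^2\rho^\ell}{A+c_0^2\rho^\ell}=12 .
\end{equation}
Choose levels $\alpha_k>0$ with $|\mathcal S|\sum_k\alpha_k\le\alpha<1$. Scale-dependent Bonferroni weights of this kind are used by Walther and Perry (2022). The test is:
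\begin{equation}\label{eq:test}
\text{reject }H_0^{(ijk)}\text{ if }\ |\hat\psi_{ijk}|>c_k:=\max\{c_0,\,G_{\rho,L}^{-1}(\alpha_k)\}.
\end{equation}

For the power analysis we use the following \textit{standard design}. Let $L=\lceil\log^2T\rceil$ and $\rho^L=0.1$. Take integers $M\to\infty$ with $M\log M=o(\log T)$. For each $\Delta\in\{1,2,4,\dots\}$, include all filters made of at most $M$ steps of length $\Delta$ with integer heights in $[-M,M]$, and all admissible end points divisible by $\Delta$. Give each of these the level
\[ \alpha_k=\frac{\alpha\Delta}{|\mathcal S|\,T\,M(2M+1)^M\log_2T}. \]

\subsection{Formal properties of the test}

Theorem \ref{th:main} states inequality \eqref{eq:main}. By Corollary \ref{co:fwer}, it gives the following guarantee under (C1):
\begin{quote}
\textit{Whatever the dependence over time and across countries, the probability that all rejections are correct is at least $1-\alpha$.}
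\end{quote}
Theorem \ref{th:power} concerns an isolated difference of the form $\delta\,\kappa((t-t_0)/H)$, where $H\to\infty$ and $H\le T^{1-\beta}$ for some $\beta>0$. Write $\|\kappa\|_s^2=\frac1{2\pi}\int|\hat\kappa(u)|^2|u|^{2s}du$ with $\hat\kappa(u)=\int\kappa(x)e^{\mathrm iux}dx$. Under (C1)--(C2) and for $T^{o(1)}$ pairs, the standard design detects the difference once $\delta$ exceeds
\begin{equation}\label{eq:boundary}
\delta_T^*=\frac{\sqrt{2g(0)\log(T/H)}}{H^{1/2-d}\,\|\kappa\|_d}
\end{equation}
by a fixed factor larger than one. No test based on $(Y_t)$ improves on this constant, even if it knows $f$, $\kappa$ and $H$. For $d=0$ and rectangular $\kappa$, \eqref{eq:boundary} is the boundary of Enikeeva et al.\ (2020).

\subsection{Implementation of the test in practice}

\noindent\textit{Step 1.} Choose $L$, $\rho$, the filters, the end points and the levels $\alpha_k$.

\noindent\textit{Step 2.} Compute the $c_k$ from \eqref{eq:G} and \eqref{eq:c0}. No simulation is needed.

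\noindent\textit{Step 3.} Apply \eqref{eq:test} and report the minimal rejected intervals for each pair.

\medskip
If all filters sum to zero, the error differences only need centred stationary Gaussian increments, since the filtered errors are then stationary. A rejection then shows that $\lambda_i-\lambda_j$ is not constant on $\mathcal I_k$. Note that $\mathcal I_k$ is $L+1$ times as long as the filter, so the test is meant for differences that are short relative to the sample.

\section{Application to prediction intervals}\label{sec:pred}

Suppose that the errors $\xi_t$ of a forecasting rule form a centred stationary Gaussian sequence. This holds for any unbiased time-invariant linear forecast of a stationary Gaussian series, at any horizon and however badly its dynamics are specified. Let $L=\infty$, $\rho\ge0.9$ and $\alpha\le0.05$. Jensen's inequality gives $G_{\rho,\infty}(c)\ge2(1-\Phi(c))$, so that $G_{\rho,\infty}^{-1}(\alpha)>1.95>\sqrt3/\rho$. By Theorem \ref{th:main}, the interval
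\[ \text{forecast}\ \pm\ G_{\rho,\infty}^{-1}(\alpha)\sqrt V \]
has unconditional coverage at least $1-\alpha$. At horizon $h$, one forms $V$ from every $h$-th past error, so that only observed errors enter.

\appendix
\section{Appendix}

Throughout, $Z_0,Z_1,\dots$ denote independent standard normal variables.

\begin{theorem}\label{th:main}
Let $(\xi_t)_{t\in\mathbb Z}$ be a centred stationary Gaussian sequence and define $V$ by \eqref{eq:V}. Assume that either
\begin{itemize}
\item[(i)] $L=\infty$, $\rho\ge0.8$ and $c\ge\sqrt3/\rho$, or
\item[(ii)] $13\le L\le\infty$, $\rho^L\le0.1$ and $c\ge c_0(\rho,L)$.
\end{itemize}
Then $\pr(|\xi_0|>c\sqrt V)\le G_{\rho,L}(c)$, with equality for white noise.
\end{theorem}

\begin{corollary}\label{co:fwer}
Under (C1), the probability that the test \eqref{eq:test} rejects at least one true hypothesis is at most $\alpha$, for all $n$, $T$ and $\lambda_1,\dots,\lambda_n$.
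\end{corollary}

To discuss the threshold in (i), we recall the result of Bakirov and Sz\'ekely (see Sz\'ekely, 2006, Section 3). For $c\ge\sqrt3$, every $p$ and all $\sigma_j\ge0$,
\begin{equation}\label{eq:BS}
\pr\Big(\Big|\sum_{j=1}^p\sigma_jZ_j\Big|>c\Big\{\sum_{j=1}^p\sigma_j^2Z_j^2\Big\}^{1/2}\Big)\le2(1-\Phi(c)).
\end{equation}
For each $c\in(1,\sqrt3)$, this fails for some $p$ and equal $\sigma_j$. Now let $(\xi_t)$ repeat $Z_1,\dots,Z_p$ periodically and take $L=\infty$. As $\rho\to1$, the ratio $\xi_0/\sqrt V$ converges in law to the self-normalized sum with equal $\sigma_j$, while $G_{\rho,\infty}(c)\to2(1-\Phi(c))$. Hence $\sqrt3$ in (i) cannot be replaced by a smaller constant.

The next result explains why the same constant governs both problems. In continuous time, exponential weighting turns autocorrelation into heteroskedasticity.

\begin{prop}\label{pr:id}
Let $(\xi(t))_{t\in\mathbb R}$ be a centred, mean-square continuous, stationary Gaussian process and $V=\int_0^\infty e^{-s}\xi(-s)^2ds$. There are square-summable $\sigma_j\ge0$ such that
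\[ (\xi(0),V)\overset{d}{=}\Big(\sum_j\sigma_jZ_j,\ \sum_j\sigma_j^2Z_j^2\Big). \]
In particular, $\pr(|\xi(0)|>c\sqrt V)\le2(1-\Phi(c))$ for all $c\ge\sqrt3$.
\end{prop}

The proof of Theorem \ref{th:main} uses neither Proposition \ref{pr:id} nor \eqref{eq:BS}. Our last result is proved in the Supplementary Material.

\begin{theorem}\label{th:power}
Assume (C1), (C2) for a pair $(i,j)$, and $\log|\mathcal S|=o(\log T)$. Let $\kappa$ have bounded variation, support in $[0,1]$ and $\|\kappa\|_0>0$. Let $H\to\infty$ with $H\le T^{1-\beta}$ for some $\beta>0$, and fix $\epsilon\in(0,1)$. For integers $t_0\in[T/4,3T/4]$, put $\mu_t=\delta\,\kappa((t-t_0)/H)$.
\begin{itemize}
\item[(a)] Suppose that $\delta\ge(1+\epsilon)\delta_T^*$ and $\mathbb EY_t=\mu_t$ for $|t-t_0|\le H\log^3T$. With probability tending to one, the standard design rejects $H_0^{(ijk)}$ for an interval within this range of days.
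\item[(b)] Suppose that $0\le\delta\le(1-\epsilon)\delta_T^*$. For any level-$\alpha$ test of $\mathbb EY\equiv0$ based on $Y_1,\dots,Y_T$, the minimum over $t_0$ of the power against $\mathbb EY=\mu$ is at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
We write the tail probability as an integral and compare the integrand with that of white noise. Steps 1 and 2 are common to both cases, Step 3 proves (ii), and Steps 4--6 prove (i).

We may assume $\mathrm{Var}(\xi_0)=1$. On the Hilbert space spanned by the $\xi_t$, write $\xi\otimes\xi$ for the operator $\langle\xi,\cdot\rangle\xi$ and let $W=\sum_{\ell=1}^L\rho^\ell\,\xi_{-\ell}\otimes\xi_{-\ell}$. This operator is positive with trace $A$. Put $q=c^2/A$ and, for $\theta>0$,
\[ D(\theta)=\det(I+\theta W),\qquad r(\theta)=\theta\langle\xi_0,(I+\theta W)^{-1}\xi_0\rangle,\qquad \eta(\theta)=\frac{\theta r'(\theta)}{r(\theta)}. \]
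If $F$ is the spectral measure of $\xi_0$ with respect to $W$, then $r(\theta)=\int\theta(1+\theta x)^{-1}F(dx)$. Hence $r$ increases strictly from $0$ to a limit $r_\infty\le\infty$, and $0<\eta\le1$. Finally, let
\[ D_0(r)=\prod_{\ell=1}^L(1+r\rho^\ell),\qquad \nu(r)=\sum_{\ell=1}^L\frac{r\rho^\ell}{1+r\rho^\ell}\le Ar. \]
For white noise, $r(\theta)=\theta$, $\eta=1$ and $D=D_0$. When arguments are omitted, $D$, $r$ and $\eta$ are evaluated at $\theta$, and $D_0$ and $\nu$ at $r(\theta)$.

\step1 We derive an integral formula for $P=\pr(|\xi_0|>c\sqrt V)$. A formula of this type is also the starting point of Bakirov and Sz\'ekely (2006). The event says that the Gaussian quadratic form with operator $Q=q^{-1}\xi_0\otimes\xi_0-W$ is positive. This operator has at most one positive eigenvalue, and
\[ \det(I-\theta Q)=D(\theta)\{1-r(\theta)/q\}. \]
If $r_\infty\le q$, it has none and $P=0$. Otherwise let $r(\theta_*)=q$. The eigenvalues of $\theta_*Q$ are then $1$ and numbers $-a_j\le0$, so that $P=\pr(Z_0^2>\sum_ja_jZ_j^2)$ and
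\[ (u-1)\prod_j(1+a_ju)=D(u\theta_*)\{r(u\theta_*)/q-1\}. \]
For $x\ge0$ we have $\pr(Z_0^2>x)=\pi^{-1}\int_1^\infty e^{-ux/2}u^{-1}(u-1)^{-1/2}du$, since both sides equal one at $x=0$ and have the same derivative. The substitution $u=1/\sin^2\phi$ gives \eqref{eq:G}. Inserting $x=\sum_ja_jZ_j^2$ and taking expectations gives
\begin{equation}\label{eq:int}
P=\frac{\sqrt q}\pi\int_{\theta_*}^\infty\frac{1}{\sqrt{D\cdot(r-q)}}\,\frac{d\theta}\theta
=\frac{\sqrt q}\pi\int_q^{r_\infty}\frac1{\eta\sqrt D}\,\frac{dr}{r\sqrt{r-q}} .
\end{equation}

\step2 We use stationarity to bound $D$ from below. Let $W_\ell=\sum_{s=\ell}^L\rho^s\,\xi_{-s}\otimes\xi_{-s}$. Then
\[ \frac{\det(I+\theta W_\ell)}{\det(I+\theta W_{\ell+1})}=1+\theta\rho^\ell\langle\xi_{-\ell},(I+\theta W_{\ell+1})^{-1}\xi_{-\ell}\rangle . \]
The time shift by $\ell$ is unitary. It sends $\xi_{-\ell}$ to $\xi_0$, and $W_{\ell+1}$ to an operator that is at most $\rho^\ell W$. The ratio is therefore at least $1+r(\rho^\ell\theta)$, and
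\begin{equation}\label{eq:stat}
D(\theta)\ge\prod_{\ell=1}^L\{1+r(\rho^\ell\theta)\}.
\end{equation}
Under the probability measure proportional to $(1+\theta x)^{-1}F(dx)$, the variable $z=(1+\theta x)^{-1}$ has mean $\eta$, and $r(s\theta)/r(\theta)$ is the mean of $s/\{z+(1-z)s\}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
r(s\theta)\ge\frac{rs}{\eta+(1-\eta)s},\qquad 0<s\le1.
\end{equation}
Combining the last two displays, we obtain for every $\zeta\ge\eta$ that
\begin{equation}\label{eq:key}
D(\eta\theta/\zeta)\ge\prod_{\ell=1}^L\Big(1+\frac{r\rho^\ell}{\zeta+(1-\eta)\rho^\ell}\Big).
\end{equation}

\step3 Assume (ii). By \eqref{eq:int}, it suffices to show that $\eta^2D\ge D_0$ whenever $r\ge q$. For such $r$, we have $\nu\ge12$ by \eqref{eq:c0}. Put $x_\ell=r\rho^\ell/(1+r\rho^\ell)$. As $x_\ell/\rho^\ell$ is a decreasing function of $\rho^\ell$, Chebyshev's sum inequality gives
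\[ \frac{\sum_\ell x_\ell\rho^\ell}{\sum_\ell x_\ell}\le\frac{\sum_\ell\rho^{2\ell}}{\sum_\ell\rho^\ell}=\frac{\rho(1+\rho^L)}{1+\rho}\le0.55 . \]
Apply $(1+xa)/(1+x)\ge a^{x/(1+x)}$ to each factor of \eqref{eq:key}, and then the weighted AM--GM inequality. This yields
\begin{equation}\label{eq:amgm}
\frac{D(\eta\theta/\zeta)}{D_0}\ge\prod_\ell\{\zeta+(1-\eta)\rho^\ell\}^{-x_\ell}\ge\{\zeta+0.55(1-\eta)\}^{-\nu}.
\end{equation}

If $\eta\ge0.1$, take $\zeta=\eta$ to get $\eta^2D/D_0\ge\eta^2(0.55+0.45\eta)^{-12}$. The logarithm of the right-hand side is concave in $\log\eta$. It is zero at $\eta=1$ and positive at $\eta=0.1$, since $0.595^{12}<0.002$. Hence $\eta^2D\ge D_0$.

If $\eta<0.1$, put $\theta_1=10\eta\theta<\theta$. By \eqref{eq:jensen} and \eqref{eq:amgm} with $\zeta=0.1$,
\[ r(\theta_1)\ge r/1.1,\qquad D(\theta_1)\ge0.65^{-12}D_0>175\,D_0 . \]
By Cramer's rule, $E(\theta):=D(\theta)r(\theta)/\theta$ equals $\det(I+\theta\Pi W\Pi)$, where $\Pi$ projects onto $\xi_0^\perp$. Thus $E$ is convex with $E(0)=1$. Since $D(\theta_1)\ge A\theta_1$, we also have $E(\theta_1)\ge Ar/1.1\ge12/1.1>10$. It follows that
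\[ E(\theta)\ge\frac\theta{\theta_1}\{E(\theta_1)-1\}\ge0.9\,\frac\theta{\theta_1}E(\theta_1), \]
and so
\[ \eta^2D\ge0.9\Big(\frac{\eta\theta}{\theta_1}\Big)^2\frac{r(\theta_1)}r\,D(\theta_1)\ge\frac{0.009\cdot175}{1.1}\,D_0>D_0 . \]
This proves the theorem in case (ii).

\step4 From now on assume (i), so that $A=\rho/(1-\rho)$. We claim that
\begin{equation}\label{eq:df}
\nu^*:=\theta D'(\theta)/D(\theta)\ge\nu .
\end{equation}
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $W$, padded with zeros. By stationarity, $W+\xi_0\otimes\xi_0$ is unitarily equivalent to $W/\rho$. Hence $D(\theta/\rho)=(1+r)D(\theta)$, and eigenvalue interlacing gives $\mu_{j+1}\le\rho\mu_j$.

The function $h(s)=\log\{(1+s/\rho)/(1+s)\}$ is increasing and satisfies $s/(1+s)=A(e^{h(s)}-1)$. Put $h_j=h(\theta\mu_j)$ and $h_j^0=h(r\rho^j)$. Both sequences sum to $\log(1+r)$. As $\mu_j/\rho^j$ is nonincreasing, $h_j-h_j^0$ changes sign at most once, from positive to negative. Since $h_j^0$ decreases in $j$,
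\[ \nu^*-\nu=A\sum_j\big(e^{h_j}-e^{h_j^0}\big)\ge A\sum_je^{h_j^0}(h_j-h_j^0)\ge0 . \]

\step5 Before comparing integrands, we add an exact differential to \eqref{eq:int}. For $r\ge q$, define
\begin{equation}\label{eq:NB}
y=q/r,\qquad B=4y-3,\qquad N=Ar-\nu\cdot(1-y).
\end{equation}
Since $\nu\le Ar$, we have $N\ge c^2$ and $N+B>0$. The function $\Psi=2\sqrt{r-q}/(Ar^2\sqrt D)$ vanishes at $\theta_*$ and as $\theta\to\infty$, and
\[ \theta\Psi'(\theta)=\frac{\eta B-\nu^*\cdot(1-y)}{Ar\sqrt{D\cdot(r-q)}}. \]
Adding $\int_{\theta_*}^\infty\Psi'\,d\theta=0$ to the first integral in \eqref{eq:int} and using \eqref{eq:df}, we get
\[ P\le\frac{\sqrt q}\pi\int_q^{r_\infty}\frac{N+\eta B}{\eta\sqrt D}\,\frac{dr}{Ar^2\sqrt{r-q}}, \]
with equality for white noise. It therefore suffices to show for $r\ge q$ that
\begin{equation}\label{eq:goal}
\eta\sqrt{D/D_0}\ \ge\ \frac{N+\eta B}{N+B}=1+\Big(\frac N{N+B}-1\Big)(1-\eta).
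\end{equation}

\step6 Let $\Lambda(x)=\log D_0(e^x-1)=\sum_{\ell\ge1}\log(1-\rho^\ell+\rho^\ell e^x)$. With $x=\log(1+r)$ and $t=\log(1/\eta)$, inequality \eqref{eq:key} for $\zeta=\eta$ reads
\[ \log(D/D_0)\ge\Lambda(x+t)-\Lambda(x)-\Lambda(t)=\int_0^t\{\Lambda'(x+s)-\Lambda'(s)\}\,ds . \]
Lemma \ref{le:S} provides a number $\gamma\ge2N/(N+B)$ such that the integrand is at least $2+(\gamma-2)e^{-s}$. Consequently,
\[ \eta\sqrt{D/D_0}\ge\exp\{(\gamma/2-1)(1-\eta)\}\ge1+(\gamma/2-1)(1-\eta). \]
This implies \eqref{eq:goal} and completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co:fwer}}]
If $H_0^{(ijk)}$ holds, then $\xi_{-L},\dots,\xi_0$ are consecutive terms of the sequence obtained by filtering $\varepsilon_{it}-\varepsilon_{jt}$ and keeping every $m$-th value. This sequence is centred, stationary and Gaussian. By Theorem \ref{th:main}(ii), the rejection probability is at most $G_{\rho,L}(c_k)\le\alpha_k$. Summing over the true hypotheses gives the claim.
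\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:id}}]
Let $W_h=\int_h^\infty e^{-s}\xi(-s)\otimes\xi(-s)\,ds$ and $W=W_0$. By stationarity, $W_h$ is unitarily equivalent to $e^{-h}W$. Moreover, $W_h=W-h\,\xi(0)\otimes\xi(0)+o(h)$ in trace norm. Differentiating $\operatorname{tr}W_h^p=e^{-ph}\operatorname{tr}W^p$ at $h=0$ gives
\[ \langle\xi(0),W^{p-1}\xi(0)\rangle=\operatorname{tr}W^p,\qquad p=1,2,\dots \]
Let $\sigma_j^2$ be the positive eigenvalues of $W$, counted with multiplicity. The spectral measure of $\xi(0)$ has the same moments as $\sum_j\sigma_j^2\delta_{\sigma_j^2}$. Both have compact support, so they coincide. Thus $\xi(0)$ is orthogonal to the kernel of $W$, and its projection onto a $k$-dimensional eigenspace with eigenvalue $\sigma^2$ has squared length $k\sigma^2$. We can therefore choose orthonormal eigenvectors $Z_j$ with $\langle\xi(0),Z_j\rangle=\sigma_j$. They are independent standard normal variables, $\xi(0)=\sum_j\sigma_jZ_j$ and $V=\sum_j\sigma_j^2Z_j^2$. The tail bound follows from \eqref{eq:BS} and Fatou's lemma.
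\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{0.35em}

Bakirov, N. K. and Sz\'ekely, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. \textit{J. Math. Sci.} 139, 6497--6505.

Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Dette, H., Eckle, T. and Vetter, M. (2020). Multiscale change point detection for dependent data. \textit{Scand. J. Stat.} 47, 1243--1274.

D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \textit{Ann. Statist.} 29, 124--152.

Enikeeva, F., Munk, A., Pohlmann, M. and Werner, F. (2020). Bump detection in the presence of dependency: does it ease or does it load? \textit{Bernoulli} 26, 3280--3310.

Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \textit{J. Bus. Econom. Statist.} 28, 453--468.

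Khismatullina, M. and Vogt, M. (2020a). Nonparametric comparison of epidemic time trends: the case of COVID-19. arXiv:2007.15931.

Khismatullina, M. and Vogt, M. (2020b). Multiscale inference and long-run variance estimation in non-parametric regression with time series errors. \textit{J. R. Stat. Soc. B} 82, 5--37.

Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. \textit{Econometrica} 68, 695--714.

Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \textit{Econometric Theory} 32, 261--358.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \textit{J. R. Stat. Soc. B} 72, 343--366.

Sz\'ekely, G. J. (2006). Student's $t$-test for scale mixture errors. \textit{IMS Lecture Notes Monogr. Ser.} 49, 9--15.

Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. \textit{J. R. Stat. Soc. B} 84, 1608--1639.

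Zhai, P. S., Cheng, M. and Wu, W. B. (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

}

\setcounter{section}{18}
\section{Supplementary Material}

\subsection{Technical details}

We first prove the two deterministic inequalities used in Step 6.

\begin{lemma}\label{le:S}
Assume case (i) of Theorem \ref{th:main} and let $r\ge q$. Put $x=\log(1+r)$, $v=\rho/(1-\rho^2)$ and $\gamma=vr/(1+3r/8)$. Then
\begin{itemize}
\item[(a)] $\Lambda'(x+s)-\Lambda'(s)\ge2+(\gamma-2)e^{-s}$ for all $s\ge0$;
\item[(b)] $\gamma\ge2N/(N+B)$, with $N$ and $B$ from \eqref{eq:NB}.
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{le:S}}]
(a) Let $b=\rho/(1+\rho+\rho^2)$, so that $b\ge1/4$. We first show that
\begin{equation}\label{eq:second}
\Lambda''(a)\ge v\{1+2b\tanh(a/2)\},\qquad a\ge0 .
\end{equation}
For $\ell\ge0$, put $p_\ell=\rho^\ell e^a/(1-\rho^\ell+\rho^\ell e^a)$ and $d_\ell=p_\ell-p_{\ell+1}$. Then $p_0=1$, $p_{\ell+1}\ge\rho p_\ell$ and $p_{\ell+1}(1-p_\ell)=A(1-\rho^\ell)d_\ell$. Since $A(1-\rho^\ell)=\rho+\dots+\rho^\ell$, summation by parts gives
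\[ \Lambda''(a)=\sum_{\ell\ge0}p_\ell(1-p_\ell)=\sum_{\ell\ge1}\rho^\ell p_\ell+\sum_{\ell\ge0}d_\ell(1-p_\ell). \]
The last sum is at least $\rho/(1+\rho)$, because $d_\ell p_\ell\le(p_\ell^2-p_{\ell+1}^2)/(1+\rho)$. As $\sum_{\ell\ge1}\rho^{2\ell}+\rho/(1+\rho)=v$, it follows that
\[ \Lambda''(a)\ge v+\sum_{\ell\ge1}\rho^{2\ell}(1-\rho^\ell)\,\frac{e^a-1}{1+\rho^\ell(e^a-1)} . \]
The weights $\rho^{2\ell}(1-\rho^\ell)$ sum to $vb$, and the mean of $\rho^\ell$ under them is $\rho/(1+\rho^2)\le1/2$. Jensen's inequality now gives \eqref{eq:second}.

The function $\tanh((a+s)/2)$ is convex in $e^{-s}$, so it is at least $\tanh(a/2)+(1-e^{-s})\frac d{da}\tanh(a/2)$. Integrating over $a\in[0,x]$ and using $\tanh(x/2)=r/(2+r)$, we obtain
\begin{equation}\label{eq:slope}
\Lambda'(x+s)-\Lambda'(s)\ge v\int_0^x\{1+2b\tanh(a/2)\}\,da+(1-e^{-s})\frac{2vbr}{2+r}.
\end{equation}
The first term on the right is at least $\gamma$. Indeed, both vanish at $x=0$, and
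\[ \frac1v\frac{d\gamma}{dx}=\frac{1+r}{(1+3r/8)^2}\le1+\frac r{4+3r}\le1+\frac{2br}{2+r}. \]
Next, $\gamma+2vbr/(2+r)\ge2v(1+b)r/(2+r)$. This bound increases in $r$, and $r\ge q\ge r_0:=3(1-\rho)/\rho^3$. It is at least $2$, because
\[ v(1+b)r_0-(2+r_0)=\frac{(1-\rho)(2\rho^4+4\rho^3+3\rho^2-3)}{\rho^3(1+\rho+\rho^2)}\ge0 \]
for $\rho\ge0.8$. Hence the right-hand side of \eqref{eq:slope} is at least $\gamma+(1-e^{-s})(2-\gamma)$, which is (a).

(b) We must show that $2/\gamma\le1+B/N$. Since $vr=c^2/\{y(1+\rho)\}$ and $\rho\ge0.8$,
\begin{equation}\label{eq:gamma}
\frac2\gamma=\frac{2(1+\rho)y}{c^2}+\frac{3(1-\rho^2)}{4\rho}\le\frac{4y}{c^2}+\frac{15}{16}(1-\rho^2).
\end{equation}
We claim that $B/N\ge B/c^2-(1-\rho^2)/16$. For $B\le0$, this follows from $N\ge c^2$. For $B>0$, note that $N-c^2=(Ar-\nu)(1-y)$ and
\[ Ar-\nu\le r^2\sum_{\ell\ge1}\rho^{2\ell}=\frac{c^4}{y^2}\,\frac{1-\rho}{1+\rho}. \]
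As $(4y-3)(1-y)/y^2\le1/12$, we get
\[ \frac B{c^2}-\frac BN\le\frac{B(N-c^2)}{c^4}\le\frac{1-\rho}{12(1+\rho)}\le\frac{1-\rho^2}{16}. \]
This proves the claim. Together with $3/c^2\le\rho^2$, it shows that $1+B/N$ is at least the right-hand side of \eqref{eq:gamma}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:power}}]
We use the following fact. Suppose that the functions $\varphi_T$ have a common compact support and uniformly bounded variation, and converge to $\varphi$ in $L^1$. Then
\begin{equation}\label{eq:fourier}
F_T(u):=\frac1H\sum_{t\in\mathbb Z}\varphi_T(t/H)e^{\mathrm iut/H}\to\hat\varphi(u),\qquad |F_T(u)|\le\frac C{1+|u|}\ \text{ for }|u|\le\pi H .
\end{equation}
The convergence is that of Riemann sums and is locally uniform. The bound follows from summation by parts.

(a) Smooth compactly supported functions are dense for the norm $\|\cdot\|_{-d}$. By duality, there is such a function $\varphi$ with $\max|\varphi|=1$ and
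\[ (1+\epsilon)\int\varphi\kappa\ge(1+\epsilon/2)\,\|\varphi\|_{-d}\|\kappa\|_d . \]
Let $R>1$ be such that $\varphi$ vanishes outside $(-R,R)$. Let $\Delta$ be the smallest power of two with $\Delta\ge\max\{1,H/\sqrt M\}$, so that $H/\Delta\to\infty$ and $H/\Delta\le\sqrt M$. Cover the days $|t-t_0|\le RH$ by the $O(\sqrt M)$ grid steps of length $\Delta$ that meet them. Give each step the value of $M\varphi((t-t_0)/H)$ at its right end, rounded to an integer.

For large $T$, this filter belongs to the standard design. Its length is $(2R+o(1))H$, so its interval lies in the stated range and $\xi_{-1},\dots,\xi_{-L}$ have mean zero. Divide the filter by $M$, which leaves $\hat\psi_{ijk}$ unchanged. It then has the form $\varphi_T((t-t_0)/H)$ with $\varphi_T$ as in \eqref{eq:fourier}.

By dominated convergence, $|F_T(u)|^2|u|^{-2d}g(u/H)\mathbf 1(|u|\le\pi H)$ converges in $L^1$ to $g(0)|\hat\varphi(u)|^2|u|^{-2d}$. Hence
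\[ s_T^2:=\mathrm{Var}(\xi_0)\sim g(0)H^{1+2d}\|\varphi\|_{-d}^2 . \]
By the Riemann--Lebesgue lemma, it also follows that $\limsup_T\sup_{\ell\ge\ell_0}|\mathrm{Corr}(\xi_0,\xi_{-\ell})|\to0$ as $\ell_0\to\infty$. The weights in $V$ are at most $1/A\le10/L$. Thus $\mathrm{Var}(V/s_T^2)\to0$, and $V/s_T^2\to1$ in probability. Moreover, $\mathbb E\xi_0\sim\delta H\int\varphi\kappa$. With probability tending to one, therefore,
\[ |\hat\psi_{ijk}|\ge(1+\epsilon/3)\sqrt{2\log(T/H)} . \]
On the other hand, $\log(1/\alpha_k)\sim\log(T/H)$, and \eqref{eq:G} gives
\[ G_{\rho,L}(c)\le\exp\Big(-\frac{c^2}{2(1+c^2/A)}\Big). \]
Since $\log T=o(A)$ and $c_0$ is bounded, we have $c_k^2\le(2+o(1))\log(T/H)$. This proves (a).

(b) We reduce the problem to independent coordinates and then average likelihood ratios, as in D\"umbgen and Spokoiny (2001). Put $S=\lceil H\log T\rceil$ and take $p=\lfloor T/(2S)\rfloor$ admissible locations spaced $S$ apart, with mean vectors $\mu^{(1)},\dots,\mu^{(p)}$. Then $\log p\sim\log(T/H)$. Let $\Gamma$ be the covariance matrix of $Y$, and let $J$ have the entries $\mu^{(a)\top}\Gamma^{-1}\mu^{(a')}$.

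Write $\Theta(\omega)=|\sum_t\mu_t^{(1)}e^{\mathrm it\omega}|^2/f(\omega)$, extended periodically. For a unit vector $x\in\mathbb R^p$, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{align*}
x^\top Jx=\sup_{z\ne0}\frac{(z^\top\sum_ax_a\mu^{(a)})^2}{z^\top\Gamma z}
&\le\frac1{2\pi}\int_{-\pi}^\pi\Theta(\omega)\Big|\sum_ax_ae^{\mathrm iaS\omega}\Big|^2d\omega\\
&\le\sup_\omega\frac1S\sum_{l=1}^S\Theta\Big(\omega+\frac{2\pi l}S\Big).
\end{align*}
Apply \eqref{eq:fourier} with $\varphi_T=\kappa$. The last average is $\delta^2H^{1-2d}/(2\pi)$ times a Riemann sum of $|F_T(u)|^2|u|^{2d}/g(u/H)$ with mesh $2\pi H/S\to0$. These functions converge locally uniformly and are bounded by $C(1+|u|)^{2d-2}$. Uniformly in $\omega$, the average is thus $(1+o(1))\,\delta^2H^{1-2d}\|\kappa\|_d^2/g(0)$. For large $T$, it follows that $\|J\|\le s^2:=2(1-\epsilon)\log p$.

The sufficient statistic $(\mu^{(a)\top}\Gamma^{-1}Y)_a$ has law $N(0,J)$ under the null and $N(Je_a,J)$ under the $a$-th alternative. It can be generated from a vector $U$ with law $N(0,I)$ or $N(se_a,I)$, respectively, by adding independent $N(0,J-J^2/s^2)$ noise to $JU/s$. It therefore suffices to consider tests based on $U$. Their average likelihood ratio is $\bar\ell=p^{-1}\sum_a\exp(sU_a-s^2/2)$. Under the null, the von Bahr--Esseen inequality gives
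\[ \mathbb E|\bar\ell-1|^{1+\epsilon}\le Cp^{-\epsilon}e^{\epsilon(1+\epsilon)s^2/2}=Cp^{-\epsilon^3}\to0 . \]
Hence the average power of any level-$\alpha$ test is at most $\alpha+\mathbb E|\bar\ell-1|=\alpha+o(1)$, which proves (b).
\end{proof}

\end{document}
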